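# Sharp limits of quadratic peak-to-peak gain analysis for constant parametric uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case conservatism of quadratic bounds on the robust peak-to-peak gain. We consider discrete-time linear systems with at most $n$ states, constant parameters in a compact set, and poles of modulus at most $e^{-1/\tau}$, where $\tau\ge1$. Let $L=1+\log\tau$. With the best filter and multiplier, the test based on $\rho$-hard integral quadratic constraints (IQCs) with a terminal cost loses a factor of order $\sqrt{\max\{\tau,n\tau/L\}}$. Certificates that bound the squared output by a parameter-independent quadratic function of the disturbance can reduce this factor to order $\sqrt{nL}$, and no further. We also find the exact trade-off for an intermediate family of tests that use $\ell$ weighted copies of the plant. For fixed $n$ and $\ell$, their loss grows as $\tau^{1/(4\ell-2)}$. One system with a single repeated parameter gives all the lower bounds. For one repeated parameter in an interval, semi-definite programs with sufficiently long filters attain the upper bounds.

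## 1. Introduction

This work asks how conservative a quadratic peak-to-peak gain analysis has to be when the uncertainty is a constant parameter. For a known system, the standard bound based on linear matrix inequalities (LMIs) is the star norm of Abedor et al. (1996), which discounts past disturbances at one exponential rate. Schwenkel et al. (2022) extended it to uncertain systems through $\rho$-hard IQCs with a terminal cost. In their first example, a dynamic multiplier that exploits time invariance brings the bound within about two percent of the true gain.

It is natural to ask how much better multipliers can achieve in general, and how much can be gained by abandoning the single rate. We answer both questions in terms of the order $n$ and a bound $\tau\ge1$ on the time constants. With $L=1+\log\tau$, the worst-case ratios between the certified and the true gain are as follows, up to absolute constants.

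| Certificate | Worst-case ratio |
|---|---|
| IQC test with the best filter and multipliers | $\sqrt{\max\{\tau,\ n\tau/L\}}$ |
| Disturbance weights of order $\ell$, $1\le\ell\le L$ | $\sqrt{n\ell}\,\big(\tau/\min\{n,L\}\big)^{1/(4\ell-2)}$ |
| All parameter-independent quadratic certificates | $\sqrt{nL}$ |

Thus no choice of IQC removes the factor $\tau^{1/2}$ from the existing test. A weight of order two, which requires one more copy of the plant, lowers the exponent to $1/6$. Order three lowers it to $1/10$.

*Related work.* Venkatesh and Dahleh (1995) showed that the star norm can be a poor estimate of the $\ell_1$-norm. Abdelraouf et al. (2022) reduce the gap on nominal stiff examples by using homogeneous Lyapunov functions. Example 16 gives the sharp order of this nominal gap. Schwenkel et al. (2025) improve the robust test by splitting the multiplier and the terminal cost. Their test retains a single rate, and our lower bound applies to it. To our knowledge, none of the three orders above was known before.

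Our proofs use several established ideas. The shift argument in Lemma 6 follows Borwein and Erdélyi (2000), and its Blaschke product estimate is of the kind used by Szehr et al. (2015). Geometrically spaced poles for approximating a square root go back at least to Newman (1964). The lower bounds use Fejér kernels, averaging over signs, Hankel-norm approximation, and de la Vallée Poussin's alternation argument. Section 4 uses the full-block S-procedure (Scherer, 2001) and is related to the exact LMI hierarchy of Bliman (2004).

*Outline.* Section 2 defines the three classes of certificates. Section 3 states the main result, constructs the weights, and proves the lower bounds. Section 4 shows that pointwise IQCs certify the weighted bounds. Section 5 gives two examples.

*Notation.* The Euclidean norm is $\|\cdot\|$. For a sequence $h$, we write $\|h\|_1=\sum_k\|h_k\|$, $\|h\|_2^2=\sum_k\|h_k\|^2$, and $\|h\|_{\rm peak}=\sup_k\|h_k\|$. The relations $\lesssim$, $\gtrsim$, and $\asymp$ hold up to positive absolute constants, which we do not optimize. A scalar sequence has *order at most $\ell$* if its terms are $c^\top b,\ c^\top Fb,\ c^\top F^2b,\dots$ for some $F\in\mathbb R^{\ell\times\ell}$ and $b,c\in\mathbb R^\ell$. The numbers $1,2,4,\dots$ are called *dyadic*.

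## 2. Setup

Let $G$ be the system
$$
\begin{aligned}
x_{k+1}&=Ax_k+B_pp_k+B_ww_k,\qquad x_0=0,\\
q_k&=C_qx_k+D_{qp}p_k+D_{qw}w_k,\\
z_k&=C_zx_k+D_{zp}p_k+D_{zw}w_k,
\end{aligned}\tag{1}
$$
in feedback with $p_k=\Delta q_k$. The constant real matrix $\Delta$ lies in a nonempty compact set $\boldsymbol\Delta$ on which $I-D_{qp}\Delta$ is invertible. The closed loop $(A_\Delta,B_\Delta,C_\Delta,D_\Delta)$ has the impulse response $H_0=D_\Delta$, $H_{k+1}=C_\Delta A_\Delta^kB_\Delta$. Its robust peak-to-peak gain is
$$
\gamma_*=\sup_{\Delta\in\boldsymbol\Delta}\ \sup_{\|w\|_{\rm peak}\le1}\|z\|_{\rm peak}
=\sup_{\Delta\in\boldsymbol\Delta,\ \|v\|=1}\ \sum_{k\ge0}\|H_k^\top v\|.
$$

For an integer $n\ge1$ and a real number $\tau\ge1$, put
$$
r=e^{-1/\tau},\qquad L=1+\log\tau,\qquad \sigma=\frac{\tau}{\min\{n,L\}}.
$$
The inequalities $L\le\tau$ and $L\le2\sqrt{\tau/e}$ give
$$
1\le\sigma\le\tau,\qquad e^{L/2}\le2\sigma.\tag{2}
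$$
Let $\mathcal C(n,\tau)$ be the class of pairs $(G,\boldsymbol\Delta)$ with at most $n$ states and $\gamma_*>0$ for which every $A_\Delta$ has spectral radius at most $r$. The dimensions of $p,q,w,z$ are arbitrary.

We first recall the tests of Schwenkel et al. (2022). A stable filter driven by $(q,p)$ has output $s$ and state $\psi$, with $\psi_0=0$. Write $\chi=(\psi,x)$ and denote successor states by a subscript $+$. Consider the following inequalities, required for all $(\chi,p,w)$:
$$
\begin{aligned}
\chi_+^\top P\chi_+-\rho\chi^\top P\chi+s^\top Ms&\le\beta\|w\|^2,\\
\|z\|^2-\rho\chi^\top P\chi+s^\top M_2s+\psi_+^\top X\psi_+&\le\beta_0\|w\|^2.
\end{aligned}\tag{3}
$$

**Definition 1 (IQC test).** The number $\gamma_{\rm IQC}^2$ is the infimum of $\beta_0+\beta\rho/(1-\rho)$ over all filters, $\rho\in(0,1)$, $\beta,\beta_0\ge0$, and symmetric $P,M,M_2,X$ that satisfy (3) and one of the following conditions. Each condition is required for all $q$, $t$, and $\Delta\in\boldsymbol\Delta$, with $p=\Delta q$.

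- *$\rho$-hard IQC with terminal cost:* $M_2=M$ and $\sum_{k=0}^t\rho^{t-k}s_k^\top Ms_k+\psi_{t+1}^\top X\psi_{t+1}\ge0$.
- *Pointwise IQCs:* $X=0$, $s_t^\top Ms_t\ge0$, and $s_t^\top M_2s_t\ge0$.

The inequalities (3) are the LMIs of that paper multiplied by $\gamma(1-\rho)/\rho$. In its variables, $\beta=\gamma\mu(1-\rho)/\rho$ and $\beta_0=\gamma(\gamma-\mu)$. Add the second inequality at time $t$ to $\rho^{t-k}$ times the first at each time $k<t$. The IQC then gives
$$
\|z_t\|^2\le\beta_0\|w_t\|^2+\beta\sum_{k=1}^t\rho^k\|w_{t-k}\|^2.\tag{4}
$$
The test of Schwenkel et al. (2025, Theorem 3) also implies an inequality of this form; see their equation (23). We now allow more general discounting.

**Definition 2 (Weights).** A *weight* is a sequence $a_k>0$, $k\ge0$, with $\sum_ka_k\le1$. It is a *weight of order $\ell$* if $(a_{k+1}^{-1/2})_{k\ge0}$ has order at most $\ell$. Define
$$
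\Gamma(a)^2=\sup_{\Delta\in\boldsymbol\Delta,\ \|v\|=1}\ \sum_{k\ge0}\frac{\|H_k^\top v\|^2}{a_k},
$$
and let $\gamma_\ell$ be the infimum of $\Gamma(a)$ over the weights of order $\ell$.

By Cauchy–Schwarz, $\Gamma(a)$ is the least $\gamma$ such that $\|z_t\|^2\le\gamma^2\sum_{k=0}^ta_k\|w_{t-k}\|^2$ for all $t,w,\Delta$. After an arbitrarily small increase of $\beta$ and $\beta_0$, inequality (4) is such a bound with a weight of order one.

**Definition 3 (Quadratic certificate).** A *quadratic certificate* for $\gamma$ is a sequence of polynomials $Q_t(w_0,\dots,w_t)$ of degree at most two, independent of $\Delta$, such that
$$
\|z_t\|^2\le Q_t(w)\ \text{ for all }w,\Delta,\qquad Q_t(w)\le\gamma^2\ \text{ whenever }\|w\|_{\rm peak}\le1.
$$
The infimum of such $\gamma\ge0$ is $\gamma_{\rm quad}$.

Only the final inequality is restricted here. Its proof may use any IQCs, filters on $w$, several decay rates, and parameter-dependent storage functions. The definitions give
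$$
\gamma_*\le\gamma_{\rm quad}\le\gamma_\ell\le\gamma_1\le\gamma_{\rm IQC}.\tag{5}
$$
For each of these bounds, define $\kappa_\bullet(n,\tau)=\sup_{\mathcal C(n,\tau)}\gamma_\bullet/\gamma_*$.

## 3. Worst-case analysis

Our main result determines these three ratios.

**Theorem 4.** For all $n\ge1$, $\tau\ge1$, and integers $1\le\ell\le L$,
$$
\kappa_{\rm IQC}^2\asymp\max\{\tau,n\tau/L\},\qquad
\kappa_\ell^2\asymp n\ell\,\sigma^{1/(2\ell-1)},\qquad
\kappa_{\rm quad}^2\asymp nL.
$$
For each $(n,\tau)$, a single system in $\mathcal C(n,\tau)$ gives all the lower bounds. It has scalar $w$ and $z$, one repeated real parameter, and nonnegative impulse responses.

*Proof.* We assemble the results proved below, noting that $n\sigma=\max\{\tau,n\tau/L\}$. The lower bounds follow from Lemma 8, Theorems 9 and 11, and (5). Theorem 7 bounds $\kappa_\ell$ from above. The choice $\ell=\lfloor L\rfloor$ has $\sigma^{1/(2\ell-1)}\le e$ and therefore bounds $\kappa_{\rm quad}$. Corollary 13 bounds $\kappa_{\rm IQC}$. $\square$

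**Remark 5.** By (2), $\kappa_\ell^2/\kappa_{\rm quad}^2\gtrsim(\ell/L)e^{L/(4\ell)}$ for $\ell\le L$. Hence weights of order proportional to $L$ are necessary and sufficient to come within a constant factor of $\kappa_{\rm quad}$.

We begin with the upper bounds. They rest on an envelope for all impulse responses of a given order.

**Lemma 6.** Let $(G,\boldsymbol\Delta)\in\mathcal C(n,\tau)$, fix $\Delta$ and $v$, and put $h_k=H_{k+1}^\top v$. Then
$$
\|h_k\|\le\min\Big\{1,\frac n{k+1}\Big\}\|h\|_1\qquad(k\ge0),\tag{6}
$$
$$
\|h_k\|\le\frac{2n}{k}\,e^{-k/(8\tau)}\|h\|_1\qquad(k\ge24n\tau).\tag{7}
$$

*Proof.* Fix $k$. Projecting onto the direction of $h_k$ does not increase $\|h\|_1$, so we may assume that $h$ is scalar. It then lies in the space $\mathcal V$ of sequences $(v^\top C_\Delta A_\Delta^jx)_{j\ge0}$, where $x$ ranges over the state space. This space has dimension at most $n$. It is invariant under the shift $(Sf)_j=f_{j+1}$, which is a contraction in $\ell_1$.

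Let $y_j=\max\{|f_j|:f\in\mathcal V,\ \|f\|_1\le1\}$. Shift invariance gives $y_{j+1}\le y_j$. By Auerbach's lemma, $\mathcal V$ has a basis $(f^i)$ of unit vectors whose coordinate functionals have norm one. Hence $y_j\le\sum_i|f^i_j|$ and $\sum_jy_j\le n$. This proves (6).

For (7), let $\mathcal B(\zeta)=\prod_\lambda(\zeta-\lambda)/(1-\bar\lambda\zeta)$, where $\lambda$ runs over the eigenvalues of $A_\Delta$ with multiplicity. The Taylor coefficients of each factor have $\ell_1$-norm $1+2|\lambda|\le3$. By Cayley–Hamilton, $\mathcal B(S)h=0$. The reciprocal of a factor is $-\bar\lambda+(1-|\lambda|^2)/(\zeta-\lambda)$, and
$$
|\lambda|+\frac{1-|\lambda|^2}{\sqrt r-|\lambda|}\le1+\frac{2(1-r)}{\sqrt r-r}=3+\frac2{\sqrt r}<6.3.
$$
Thus $1/\mathcal B(\zeta)=\sum_{j\ge0}c_j\zeta^{-j}$ with $\sum_j|c_j|r^{-j/2}\le6.3^n$. On the unit circle,
$$
\zeta^N-\mathcal B(\zeta)\sum_{j\le N}c_j\zeta^{N-j}=\mathcal B(\zeta)\sum_{j>N}c_j\zeta^{N-j}.
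$$
The left side is a power series. The right side shows that its coefficients have $\ell_1$-norm at most $18.9^nr^{(N+1)/2}$. Substituting $S$ into this power series gives
$$
\|S^Nh\|_1\le e^{3n-(N+1)/(2\tau)}\|h\|_1.
$$
Take $N=\lfloor k/2\rfloor$ and apply (6) to $S^Nh$ at the index $k-N$. We obtain $|h_k|\le(2n/k)e^{3n-k/(4\tau)}\|h\|_1$, which implies (7). $\square$

The envelope suggests choosing $a_k^{-1/2}$ proportional to $\sqrt{1+k/n}$ until the exponential decay begins. We approximate this function with $\ell$ modes.

**Theorem 7.** For all $n,\ell\ge1$ and $\tau\ge1$, there is an explicit weight $a$ of order $\ell$ such that
$$
\Gamma(a)^2\lesssim n\ell\,\sigma^{1/(2\ell-1)}\gamma_*^2
$$
throughout $\mathcal C(n,\tau)$. The sequence $(a_{k+1}^{-1/2})$ has a realization whose matrix $F$ has spectral radius less than $1/r$.

*Proof.* Put $K=2\sigma^{1/(2\ell-1)}\ge2$ and $\alpha=1/(24nK^{2\ell-1})$. Define
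$$
\xi_k=1+\sum_{i=1}^{\ell-1}K^i\big(1-e^{-k/(nK^{2i})}\big),\qquad
Z=\sum_{k\ge0}\frac{e^{-\alpha k}}{\xi_k^2},
$$
$$
a_0=\frac12,\qquad a_{k+1}=\frac{e^{-\alpha k}}{2Z\xi_k^2}.
$$
This is a weight of order $\ell$, with a diagonal $F$ of spectral radius $e^{\alpha/2}$. We have $24n\tau\alpha=\min\{n,L\}/2^{2\ell-1}$. Together with (2) and $2^j\ge2j$, this gives
$$
\alpha\le\frac1{48\tau},\qquad e^{24n\tau\alpha}\le e^{L/(4\ell-2)}\le K.\tag{8}
$$
In particular, $e^{\alpha/2}<1/r$.

The $i$th summand in $\xi_k$ lies between $\frac12\min\{K^i,kK^{-i}/n\}$ and twice this number. Summing geometric series yields
$$
\xi_k^2\le25\max\{1,k/n\},\qquad \xi_k^2\le4K^{2\ell-2}.\tag{9}
$$
We split the sum $Z$ into three parts.

- The terms with $k<nK$ contribute at most $2nK$.
- For $nK^{2i-1}\le k<nK^{2i+1}$ and $1\le i<\ell$, we have $\xi_k^{-2}\le4K^{-2i}+4n^2K^{2i}/k^2$. Each such range contributes at most $12nK$.
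- For $k\ge nK^{2\ell-1}$, we have $\xi_k\ge K^{\ell-1}/2$. These terms contribute at most $4K^{2-2\ell}/\alpha=96nK$.

Hence $1\le Z\le98n\ell K$.

Next, let $h\neq0$ be as in Lemma 6. By (6)–(9),
$$
\frac{e^{\alpha k}\xi_k^2\|h_k\|}{\|h\|_1}\le
\begin{cases}
25e,&k\le1/\alpha,\\
K\cdot4K^{2\ell-2}\cdot n\alpha=1/6,&1/\alpha<k<24n\tau,\\
50,&k\ge24n\tau.
\end{cases}
$$
All three values are below $68$. Consequently,
$$
\sum_k\frac{\|H_k^\top v\|^2}{a_k}\le2\|H_0^\top v\|^2+136Z\|h\|_1^2\le136Z\gamma_*^2
$$
for $\|v\|=1$. This also holds when $h=0$. $\square$

We turn to the lower bounds. The following system produces a narrow pulse whose arrival time depends on the parameter.

For $n\ge2$, let $d$ be the largest odd integer with $3d-1\le n$, so that $n/7\le d\le n$. For $x\in[0,1]$, write $2x-1=\sin\omega$ with $|\omega|\le\pi/2$, and define
$$
\Omega(x)=\big(4x(1-x)\big)^d\Big(\frac{\sin d\omega}{d\sin\omega}\Big)^2,\qquad \Pi(x)=x^d+\Omega(x).
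$$
Since $d$ is odd, $\Pi$ is a polynomial of the form $\sum_{i=d}^{4d-2}\pi_ix^i$. For $n=1$, take $d=1$, $\Omega=0$, and $\Pi(x)=x$. Consider the impulse responses
$$
H_0=0,\qquad H_{k+1}=h_k(\delta)=(1-\delta^d)\,\Pi(\delta^k),\qquad \delta\in[0,r^{1/d}],\tag{10}
$$
where $0^0=1$. They are realized with at most $n$ states by $A_\delta=\operatorname{diag}(\delta^i)$, $B_\delta=(1-\delta^d)(1,\dots,1)^\top$, and $C_\delta=(\pi_i)$. These matrices are polynomial in $\delta$, so the system has the form (1) with $\Delta=\delta I$ and nilpotent $D_{qp}$. Its poles lie in $[0,r]$.

We call the following sets of integers *windows*:

- the singletons $\{k\}$ with $0\le k\le d\log2$;
- the sets $\{jT,\dots,(j+1)T-1\}$ with dyadic $T\le\tau/8$ and $2d\le j<4d$.

The windows are pairwise disjoint. Their number is at least
$$
d\log2+2d\max\{0,\log_2(\tau/8)\}\gtrsim nL.
$$

**Lemma 8.** System (10) has the following properties.

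1. $1\le\gamma_*\le8$.
2. $h_k(r^{1/d})\ge(1-r)r^k$ for all $k$.
3. For every window $I$, there is an admissible $\delta$ with $h_k(\delta)\ge1/(48|I|)$ for all $k\in I$.

*Proof.* Property 2 and the bound $\gamma_*\ge1$ follow from $\Pi(x)\ge x^d$. For $\delta=0$, we have $h=(1,0,0,\dots)$. Otherwise, write
$$
\delta=e^{-1/(d\theta)},\quad\theta\in(0,\tau],\qquad k_0=d\theta\log2,\qquad u=\frac{k-k_0}{d\theta}.
$$
Then $x=\delta^k=e^{-u}/2$. We have $\Omega\le1$ and
$$
\Omega(x)\le\frac{4x}{d^2(2x-1)^2}=\frac1{2d^2\sinh^2(u/2)}\le\frac{2\theta^2}{(k-k_0)^2}.
$$
The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Applied to $\min\{1,2\theta^2/(k-k_0)^2\}$, this gives $\sum_k\Omega(\delta^k)\le1+6\theta$. Since $1-\delta^d\le\min\{1,1/\theta\}$, we get $\|h\|_1\le1+7$.

Suppose that $0\le u\le1/(2d)$. Then $|\sin\omega|\le1/(2d)$ and $|d\omega|\le\pi/4$. For $n\ge2$, it follows that $\Omega(x)\ge\frac34\cdot\frac8{\pi^2}$. For $n=1$, we have $x\ge e^{-1/2}/2$. In both cases,
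$$
h_k(\delta)\ge\tfrac14(1-e^{-1/\theta})\qquad\text{for }k_0\le k\le k_0+\theta/2.\tag{11}
$$
For the window $\{0\}$, take $\delta=0$. For any other window, choose $\theta$ so that $k_0$ is its first element. A window of the first kind has $\theta\le1$, and (11) suffices. A window of the second kind has $2T\le\theta\le6T\le\tau$. On this window, (11) gives $h_k\ge1/(8\theta)\ge1/(48T)$. $\square$

**Theorem 9.** System (10) satisfies $\gamma_{\rm quad}^2\gtrsim nL$.

*Proof.* Take a quadratic certificate for $\gamma$ and a time $t$ larger than every element of every window. For a window $I$, let $w^I$ equal one at the times $t-1-k$, $k\in I$, and zero elsewhere. By Lemma 8, some parameter gives $z_t\ge1/48$ for this input.

Let $Q^{(2)}$ be the quadratic part of $Q_t$. Scaling $w^I$ to infinity shows that $Q^{(2)}(w^I)\ge48^{-2}$. Also, $Q_t(0)\ge0$. Every signed sum $\sum_I\pm w^I$ has peak norm one. Averaging $Q_t$ over all choices of signs gives
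$$
\gamma^2\ge Q_t(0)+\sum_IQ^{(2)}(w^I)\gtrsim nL.\qquad\square
$$

**Remark 10.** Suppose the parameter interval is divided into $J$ pieces with separate certificates. The same proof, applied to the piece that serves the most windows, gives $\gamma^2\gtrsim nL/J$.

Theorem 9 concerns the form of the certificate and is not a complexity bound. For example, for scalar $w$ and $z$, the inequality of Boyd and Doyle (1987) converts the robust $\mathcal H_\infty$-norm into a peak-to-peak bound within a factor $O(n)$. That bound lies outside Definition 3, and its guarantee is better than $\sqrt{nL}$ when $L\gg n$.

The remaining lower bound needs the following results of Adamjan, Arov, and Krein and of Kronecker (see Peller, 2003, Chapters 1 and 4). The operator-norm distance from a compact Hankel matrix to the operators of rank at most $\ell$ is attained by a unique Hankel matrix of rank at most $\ell$. By uniqueness, this approximant is real for real data. Its first column is a square-summable sequence of order at most $\ell$.

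**Theorem 11.** For $1\le\ell\le L$, system (10) satisfies $\gamma_\ell^2\gtrsim n\ell\,\sigma^{1/(2\ell-1)}$.

*Proof.* Let $a$ be a weight of order $\ell$ with $\Gamma=\Gamma(a)<\infty$. Put $\varphi_k=a_{k+1}^{-1/2}$ and $E=(48\Gamma)^2/(2d)$. We must show that $E\gtrsim\ell\sigma^{1/(2\ell-1)}$.

Theorem 9 gives $E\gtrsim L\ge\ell$, which settles the case $\sigma<128$. The case $E>\tau^2$ is also immediate, since $\ell,\sigma\le\tau$. We therefore assume $\sigma\ge128$ and $E\le\tau^2$.

*Step 1: Averaging over blocks.* For $j\ge1$ and dyadic $T$, define
$$
f_j=\frac1{96d\Gamma}\sum_{2dj\le k<2d(j+1)}\varphi_k,\qquad m(T)=\sum_{T\le j<2T}f_j^{-2}.
$$
The sequence $f$ is positive and has order at most $\ell$. Jensen's inequality and $\sum_ka_k\le1$ give
$$
\sum_{T\text{ dyadic}}m(T)\le E.\tag{12}
$$
Let $N$ be the largest dyadic number not exceeding $\tau/8$. By Lemma 8, each window $I$ satisfies $\sum_{k\in I}\varphi_k^2\le(48|I|\Gamma)^2$. For dyadic $T\le N$, the range $2dT\le k<4dT$ consists of $2d$ windows of length $T$. Cauchy–Schwarz therefore gives
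$$
\sum_{T\le j<2T}f_j^2\le T^2.\tag{13}
$$

*Step 2: Passing to a stable sequence.* Put $\eta=64/\sigma$. We construct a nonnegative sequence $\hat g$ and a sequence $g$ of order at most $\ell$ such that
$$
\hat g_j=f_je^{-\eta j}\quad(1\le j<2N),\qquad \|\hat g\|_2\le\tau,\qquad \|g-\hat g\|_2\le e^{-4}/\tau.\tag{14}
$$

If $n<L$, take $g_j=\hat g_j=f_je^{-\eta j}$ for all $j$. Here $\eta=64n/\tau$. Each $k$ in the $j$th block satisfies $k\le4nj$, so $e^{-\eta j}\le r^k$. Property 2 of Lemma 8 gives $\sum_k\varphi_k^2r^{2k}\le\Gamma^2/(1-r)^2\le4\tau^2\Gamma^2$. Cauchy–Schwarz on each block now yields $\|\hat g\|_2\le\tau$.

If $n\ge L$, set $\hat g_j=0$ for $j\ge2N$. By (13), $\|\hat g\|_2^2\le\sum_{j<2N}f_j^2\le2N^2\le\tau^2$. The leading $N\times N$ block of the Hankel matrix $(\hat g_{i+j-1})_{i,j\ge1}$ has rank at most $\ell$. The nonzero entries outside this block have indices between $N$ and $2N$, and each index occurs at most $2N$ times. Since $\eta N>4L$, their Frobenius norm is at most
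$$
2N^{3/2}e^{-\eta N}\le\tau^{3/2}e^{-4L}\le e^{-4}/\tau.
$$
The first column of the optimal Hankel approximant of rank at most $\ell$ is the required $g$.

*Step 3: A rational function close to a square root.* For $T>0$, define
$$
R(T)=\frac1T\sum_{j\ge1}g_j\Big(\frac T{T+1}\Big)^j.
$$
Since $g$ is square-summable, a minimal realization $g_j=\tilde c^\top\tilde F^{j-1}\tilde b$ is Schur stable, and
$$
R(T)=\tilde c^\top\big(I+T(I-\tilde F)\big)^{-1}\tilde b.
$$
Thus $R$ has numerator degree at most $\ell-1$ and denominator degree at most $\ell$. It has no pole in $(0,\infty)$ and tends to zero as $T\to\infty$. We claim that
$$
e^{-4}\sqrt{T/m(T)}\le R(T)<100\sqrt T\qquad\text{for dyadic }T\le\sigma/128.\tag{15}
$$

Let $\hat R$ be defined in the same way from $\hat g$. By (14) and Cauchy–Schwarz, $|R(T)-\hat R(T)|\le e^{-4}/\tau$ for $T\ge1$.

For $T\le j<2T$, we have $j<2N$, $\eta j\le1$, and $(T/(T+1))^j\ge e^{-2}$. Jensen's inequality gives
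$$
\hat R(T)\ge\frac{e^{-3}}T\sum_{T\le j<2T}f_j\ge e^{-3}\sqrt{T/m(T)}.
$$
Since $\sqrt{T/m(T)}\ge E^{-1/2}\ge1/\tau$, the lower bound in (15) follows.

For every integer $J\ge1$, we have $\sum_{j\le J}\hat g_j^2\le64J^2$. This follows from (13) if $J<2N$, and from (14) and $2N>\tau/8$ otherwise. Hence $\sum_{j\le J}\hat g_j\le8J^{3/2}$. Since $(T/(T+1))^T\le1/2$,
$$
\hat R(T)\le\frac1T\sum_{i\ge1}2^{1-i}\,8(iT)^{3/2}\le96\sqrt T.
$$
This proves (15).

*Step 4: Counting sign changes.* Let $\Lambda=10^4e^{20}$ and $T_0=1$. For $i=1,\dots,\ell$, let $K_i$ be the least dyadic number such that
$$
K_i\ge2,\qquad K_i>\Lambda\,m(K_iT_{2i-2}),
$$
and put $T_{2i-1}=K_iT_{2i-2}$ and $T_{2i}=K_iT_{2i-1}$. These numbers exist by (12). Minimality gives $K_i\le2+2\Lambda m(T_{2i-1}/2)$. The dyadic numbers $T_{2i-1}/2$ are distinct, so $\sum_iK_i\le2\ell+2\Lambda E$. Since $T_{2\ell-1}=K_1^2\cdots K_{\ell-1}^2K_\ell$, the arithmetic–geometric mean inequality gives
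$$
T_{2\ell-1}^{1/(2\ell-1)}\le4+4\Lambda E/\ell.\tag{16}
$$

Suppose that $T_{2\ell-1}\le\sigma/128$, and compare $R$ with
$$
R_*(T)=100e^3\prod_{i=1}^{\ell-1}\frac{1+T/T_{2i-1}}{1+T/T_{2i}}.
$$
For dyadic $T$, we have $\sum_j\min\{T/T_j,T_j/T\}\le3$. Replacing every $1+T/T_j$ by $\max\{1,T/T_j\}$ therefore changes the product by a factor in $[e^{-3},e^3]$. The resulting product equals $\sqrt{T_{2i-2}}$ at both $T_{2i-2}$ and $T_{2i-1}$. By (15) and the choice of $K_i$,
$$
\begin{aligned}
R_*(T_{2i-2})&\ge100\sqrt{T_{2i-2}}>R(T_{2i-2}),\\
R_*(T_{2i-1})&\le100e^6\sqrt{T_{2i-1}/K_i}<R(T_{2i-1})
\end{aligned}
$$
for $i=1,\dots,\ell$. Moreover, $R_*(T)>R(T)$ for large $T$, because $R_*$ has a positive limit. Thus $R-R_*$ has at least $2\ell$ positive zeros. Its numerator is nonzero and has degree at most $2\ell-1$, which is a contradiction.

Hence $T_{2\ell-1}>\sigma/128$. Now (16) and $E\gtrsim\ell$ give $\sigma^{1/(2\ell-1)}\lesssim E/\ell$. $\square$

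## 4. Pointwise IQCs for constant parametric uncertainties

We now show that inequalities of the form (3) can certify the weighted bounds. For $\nu\ge1$, consider the delay filter with
$$
\psi_k=(q_{k-j},p_{k-j})_{j=1}^\nu,\qquad s_k=(\bar q_k,\bar p_k),
$$
where $\bar q_k=(q_k,\dots,q_{k-\nu})$ and $\bar p_k=(p_k,\dots,p_{k-\nu})$. Define the closed cone
$$
\mathcal K=\{(\bar q,(I\otimes\Delta)\bar q):\bar q\text{ arbitrary},\ \Delta\in\boldsymbol\Delta\}.
$$
Every $M$ whose quadratic form is nonnegative on $\mathcal K$ defines a pointwise IQC. If $\boldsymbol\Delta=\{\delta I:\delta_-\le\delta\le\delta_+\}$ with $\delta_-<\delta_+$, these multipliers include the $(D,G)$-scalings
$$
s^\top Ms=(\delta_+\bar q-\bar p)^\top Y(\bar p-\delta_-\bar q),\qquad Y+Y^\top\succeq0.\tag{17}
$$
For one repeated real parameter, these scalings are lossless in the following sense (Meinsma et al., 1997; Iwasaki et al., 2000). Let $s$ depend linearly on a vector $\zeta$, and let a quadratic form $\mathcal F(\zeta)$ be negative whenever $\zeta\ne0$ and $s\in\mathcal K$. Then $\mathcal F(\zeta)+s^\top Ms\le0$ for all $\zeta$, for some $M$ of the form (17).

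**Theorem 12.** Let $\rho\in(0,1]$ and $\beta,\beta_0>0$. Assume that every $A_\Delta$ has spectral radius less than $\sqrt\rho$. Assume also that, for some $\varepsilon\in(0,1)$, inequality (4) holds for all $t,w,\Delta$ with its right side multiplied by $1-\varepsilon$.

Then, for all sufficiently large $\nu$, (3) is feasible with $X=0$ and with $M,M_2$ nonnegative on $\mathcal K$. For one repeated parameter in an interval, both multipliers can be chosen of the form (17).

*Proof.* Multiply $(A,B_p,B_w)$ by $\rho^{-1/2}$, the $j$th delayed sample by $\rho^{j/2}$, and $P$ by $\rho$. This replaces $H_k$ by $\rho^{-k/2}H_k$ and preserves both multiplier classes. It reduces the claim to $\rho=1$.

By compactness, the powers of $A_\Delta$ decay exponentially, uniformly in $\Delta$. Hence there are $C>0$ and $\vartheta\in(0,1)$, independent of $\nu$, such that every closed-loop trajectory on $\{-\nu,\dots,0\}$, with any initial state, satisfies
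$$
\begin{aligned}
\|x_0\|^2&\le C\Big(\vartheta^\nu\|x_{-\nu}\|^2+\sum_{j=1}^\nu\vartheta^j\|w_{-j}\|^2\Big),\\
\|z_0\|^2&\le\Big(1-\frac\varepsilon2\Big)\Big(\beta_0\|w_0\|^2+\beta\sum_{j=1}^\nu\|w_{-j}\|^2\Big)+C\vartheta^\nu\|x_{-\nu}\|^2.
\end{aligned}\tag{18}
$$
For the second line, split $z_0$ into its forced and free responses and use Young's inequality. Put
$$
\lambda_j=\beta\Big(1-\frac\varepsilon2+\frac\varepsilon2\vartheta^j\Big),\qquad \eta=\frac{\varepsilon\beta(1-\vartheta)}{4C},
$$
and take $\nu$ so large that $C\vartheta^\nu<\min\{1,\eta\}$.

Let $y$ collect $x_{-\nu},\dots,x_0$ and $(q_{-j},p_{-j},w_{-j})_{j=1}^\nu$ as free variables. It contains $\chi$ as a subvector. Given $(y,p_0,w_0)$, equations (1) determine $q_0,z_0,x_1$, and hence $s$ and the shifted vector $y_+$. Let $e_j(y)$ be the residual of the first two equations in (1) at time $-j$. For $\Theta>0$, define
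$$
W(y)=\sum_{j=1}^\nu\Big(\lambda_j\|w_{-j}\|^2+\eta\|x_{-j}\|^2+\Theta(\nu+1-j)\|e_j(y)\|^2\Big).
$$
We claim that, for large $\Theta$, the two forms
$$
W(y_+)-W(y)-\beta\|w_0\|^2,\qquad \|z_0\|^2-W(y)-\beta_0\|w_0\|^2\tag{19}
$$
are negative at every nonzero $(y,p_0,w_0)$ with $s\in\mathcal K$.

Suppose first that all residuals vanish. Then the variables form a closed-loop trajectory. We have $(1-\varepsilon/2)\beta<\lambda_j<\beta$ and $\lambda_j>\lambda_j-\lambda_{j+1}=2\eta C\vartheta^j$. By (18), both forms in (19) are therefore bounded above by negative definite forms in $(x_{-\nu},w_{-\nu},\dots,w_0)$. By well-posedness, these variables vanish only if the whole trajectory does.

In general, $e_1(y_+)=0$ and $e_{j+1}(y_+)=e_j(y)$. The residual terms thus lower both forms by at least $\Theta\sum_j\|e_j(y)\|^2$. The claim follows by compactness of the set of unit vectors with $s\in\mathcal K$.

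Since $W$ is positive semi-definite, its minimum over all $y$ with a given subvector $\chi$ is attained and is a quadratic form $\chi^\top P\chi$. Apply (19) at a minimizer and use $\chi_+^\top P\chi_+\le W(y_+)$. It follows that
$$
\chi_+^\top P\chi_+-\chi^\top P\chi-\beta\|w\|^2,\qquad \|z\|^2-\chi^\top P\chi-\beta_0\|w\|^2
$$
are negative at every nonzero $\zeta=(\chi,p,w)$ with $s(\zeta)\in\mathcal K$. For one repeated parameter, losslessness of (17) finishes the proof.

For general $\boldsymbol\Delta$, let $\mathcal F$ be either form. By compactness, there is $\Theta'$ such that $\mathcal F(\zeta)-\Theta'\|s(\zeta)-s'\|^2<0$ for all nonzero $(\zeta,s')$ with $s'\in\mathcal K$. Taking $s'=0$ shows that this expression is strictly concave in $\zeta$. Write its maximum over $\zeta$ as $-s'^\top Ms'$. Then $M$ is nonnegative on $\mathcal K$, and the choice $s'=s(\zeta)$ gives $\mathcal F(\zeta)+s^\top Ms\le0$. $\square$

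To treat a weight with $a_{k+1}^{-1/2}=c^\top F^kb$, form the system $\hat G$ with $\ell$ copies of the state:
$$
\begin{aligned}
x^i_+&=\sum_{j=1}^\ell F_{ij}(Ax^j+B_pp^j)+b_i(B_pp^0+B_ww),\\
q^i&=C_qx^i+D_{qp}p^i,\qquad i=1,\dots,\ell,\\
q^0&=D_{qp}p^0+D_{qw}w,\\
\hat z&=\sum_{i=1}^\ell c_i(C_zx^i+D_{zp}p^i)+a_0^{-1/2}(D_{zp}p^0+D_{zw}w).
\end{aligned}
$$
All channels are closed with the same parameter, $p^i=\Delta q^i$ for $i=0,\dots,\ell$.

**Corollary 13.** Let $(G,\boldsymbol\Delta)\in\mathcal C(n,\tau)$.

1. Let $a$ be a weight of order $\ell$ whose matrix $F$ has spectral radius less than $1/r$. Apply (3) to $\hat G$ with $\rho=1$, $\beta=\beta_0=\gamma^2$, $X=0$, and the pointwise IQCs above. The infimum of the feasible $\gamma>0$ over all $\nu$ is $\Gamma(a)$.
2. $\gamma_{\rm IQC}^2\lesssim n\sigma\gamma_*^2$.

For one repeated parameter in an interval, the multipliers (17) suffice in both statements.

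*Proof.* The closed loop of $\hat G$ has the stable state matrix $F\otimes A_\Delta$ and the impulse response $a_k^{-1/2}H_k$. For $\hat G$, inequality (4) with $\rho=1$ and $\beta=\beta_0=\gamma^2$ is therefore equivalent to $\Gamma(a)\le\gamma$. Feasibility implies (4), and Theorem 12 gives feasibility for every $\gamma>\Gamma(a)$.

For the second statement, take the weight of Theorem 7 with $\ell=1$ and any $\gamma>\Gamma(a)$. Apply Theorem 12 to $G$ with $\rho=e^{-\alpha}>r^2$, $\beta_0=\gamma^2a_0$, and $\beta=\gamma^2a_1/\rho$. Then $\beta_0+\beta\rho/(1-\rho)=\gamma^2$. $\square$

**Remark 14.** For a fixed weight and fixed $\nu$, the test with multipliers (17) is a semi-definite program. The weight of Theorem 7 depends only on $(n,\tau,\ell)$, so no line search is needed for its guarantee. We do not bound the required $\nu$. For general $\boldsymbol\Delta$, the upper bounds allow all multipliers that are nonnegative on $\mathcal K$, and a particular LMI subclass may be more conservative. The lower bounds hold for every subclass.

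## 5. Examples

The first example shows the effect of a second plant copy with explicit constants. The second concerns the nominal star norm.

**Example 15.** Consider a first-order lag with an uncertain pole,
$$
x_{k+1}=\delta x_k+(1-\delta)w_k,\qquad z_k=x_k,\qquad\delta\in[0,r].
$$
Its gain is $\gamma_*=1$. A weight of order one has $a_{k+1}=a_1\rho^k$ with $a_1\le1-\rho$. For $\Gamma(a)$ to be finite, the value $\delta=r$ forces $\rho>r^2$. The value $\delta=0$ gives $\Gamma(a)^2\ge1/a_1$. Hence
$$
\gamma_{\rm IQC}^2\ge\frac1{1-r^2}\ge\frac\tau2.
$$

Now write $q=x-w$ and $x_+=w+p$. Choose $\rho=r$, $P=\beta=1/r$, $\beta_0=0$, $M_2=0$, and the static multiplier $s^\top Ms=2p(rq-p)/r^2$. The first inequality in (3) becomes
$$
-(x-p/r)^2-(1-r)p^2/r^2\le0,
$$
and the second holds with equality. This certifies $\gamma^2=1/(1-r)$. Dynamic IQCs therefore improve on this static bound by less than a factor $\sqrt2$.

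More general weights do much better. Let $0<\xi_k^2\le k+1$, and take $a_{k+1}$ proportional to $r^k\xi_k^{-2}$ with $a_0\to0$. Since $\delta^2/r\le\delta$ and $(1-\delta)^2\sum_k(k+1)\delta^k=1$, the limiting bound satisfies $\Gamma(a)^2\le\sum_kr^k\xi_k^{-2}$.

For $\tau=10^4$, choose $\xi_k=1+49(1-e^{-k/1300})$, which gives a weight of order two. The inequalities $1-e^{-y}\le y$ and $(1-e^{-y})^2\le y/2$ show that $\xi_k^2\le k+1$. The inequality $1-e^{-y}\ge y/(1+y)$ gives $\xi_k^{-1}\le1/50+1/(1+k/26)$. By Minkowski's inequality,
$$
\gamma_2\le\sqrt{10001}/50+\sqrt{27}<7.2.
$$
The choice $\xi_k^2=k+1$ gives $\gamma_{\rm quad}^2\le-\log(1-r)/r$. For $\tau=10^4$, we obtain the following values.

| Best IQC test | Two plant copies | Best quadratic certificate | True gain |
|---|---|---|---|
| $>70.7$ | $<7.2$ | $<3.1$ | $1$ |

This improvement depends on time invariance. If $\delta_k\in[0,r]$ may vary, the gain is still one and the static multiplier remains valid. A unit pulse at time $t-1-k$, with $\delta=0$ at that time and $\delta=r$ afterwards, produces $z_t=r^k$. The averaging argument of Theorem 9 then gives $\gamma_{\rm quad}^2\ge1/(1-r^2)$. For the time-varying version of this system, the existing test is thus within a factor $\sqrt2$ of the best quadratic certificate.

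**Example 16.** Let $n\ge2$ and $\tau\ge2$. Take system (10) for $n-1$ states, fix $\delta=r^{1/d}$, and add a unit delay in parallel. The resulting known system lies in $\mathcal C(n,\tau)$ and has gain at most nine. Its impulse response satisfies $h_0\ge1$ and $h_j\ge(1-r)r^j$. By (11), there is also an index $k\ge d\tau/2\gtrsim n\tau$ with $h_k\ge1/(8\tau)$.

A weight of order one with $\rho=e^{-\alpha}$ satisfies $a_{j+1}\le\alpha e^{-\alpha j}$. If $\Gamma(a)$ is finite, then $\alpha<2/\tau$, and hence $\Gamma(a)^2\ge1/\alpha>\tau/2$. If $\alpha k\le4L$, we also have $\Gamma(a)^2\ge k/(4L)$. Otherwise,
$$
\Gamma(a)^2\ge\frac{e^{\alpha k}}{64\alpha\tau^2}\ge\frac{ke^{\alpha k/2}}{64\tau^2}\ge\frac k{64}.
$$
Thus $\gamma_1^2\gtrsim\max\{\tau,n\tau/L\}$ even without uncertainty, which matches Theorem 7. In particular, letting $\rho$ depend on the parameter does not improve the worst-case order of the single-rate test for $n,\tau\ge2$.

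## 6. Conclusion and outlook

For constant parameters, the $\rho$-hard IQC test with the best filter and multiplier loses a worst-case factor of order $\sqrt{\max\{\tau,n\tau/L\}}$. Changing the disturbance weight reduces this factor to order $\sqrt{nL}$, which is the limit for all parameter-independent quadratic certificates. Within the weighted tests, a number of plant copies proportional to $L$ is necessary and sufficient to reach that limit. It remains open how long the delay filters must be, and whether weighted plant copies can be used effectively in controller synthesis.
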